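# A Tight Lower Bound for Black-Box Reductions from Wide Range Regret to External Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small wide range regret can be made by using an external regret algorithm as a black box. For a set $\mathcal S$ of pairs $(I,f)$ of time selection functions and modification rules, Khot and Ponnuswami [KP08] give a reduction with regret $O(\sqrt{T\log|\mathcal S|})$. Their first-order bound $O(\sqrt{L_{min}\log|\mathcal S|}+\log|\mathcal S|)$ comes from a separate algorithm that reads all of $\mathcal S$. We prove unconditionally that reductions of limited cost suffer regret $\Omega(\sqrt{T\log|\mathcal S|})$, even with two actions, $L_{min}\le1$, and a black box that has a first-order guarantee. The reduction may be randomized, may evaluate time selection functions, and may call the black box or an exact optimizer on losses of the form $\varphi(I(s),f)$. The number of operations and the length of each call are at most some $Q\ge T$, and $\log|\mathcal S|$ lies between a constant times $\log^2T\log Q$ and $T$.

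## 1 Introduction

An online algorithm picks a distribution over $N$ actions on each of $T$ days and then learns the loss of every action. Many people rely on its choices, but each of them cares only about certain days. A person is described by a *time selection function* $I$ that marks those days, and she compares the algorithm with what a *modification rule* $f$ would have made of its choices. The *wide range regret* [Leh03, BM07] is the largest such regret over a given set $\mathcal S$ of pairs $(I,f)$. The same problem is studied as online multi-group learning [BL20], where $\mathcal S$ is often too large to list.

The simplest case is external regret, where all days count and the comparison is with the best fixed action. Here there is a *first-order* bound, which improves when some action does well.

**Lemma 1 ([CBFH+97])** *For $K$ actions and losses in $[0,1]$, there is a deterministic online algorithm with external regret $O(\sqrt{L\log K}+\log K)$, where $L$ is the total loss of the best action. It needs to know neither $L$ nor the number of steps.*

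Khot and Ponnuswami [KP08] reduce wide range regret to external regret by treating the elements of $\mathcal S$ as actions. This gives regret $O(\sqrt{T\log|\mathcal S|})$, and all the work of handling $\mathcal S$ is left to the black box. They then try to carry the bound of Lemma 1 through the reduction. They observe that this works for modification rules alone but meets a technical obstacle with time selection functions, and they prove their first-order bound by keeping an explicit weight for every pair. Gaillard, Stoltz and van Erven [GSvE14] likewise note that first-order bounds are lost in the standard reduction for experts who report confidences. They repair this by designing an algorithm with a stronger, second-order guarantee.

These observations concern particular reductions. Another reduction might run many copies of the black box, replay the past with new weights, or rewind a copy after trying both outcomes of a day. We show that none of this helps, within the cost limit of Theorem 2 below. The regret of the reduction of [KP08] is optimal up to a constant factor, even on instances where their explicit algorithm has regret $O(\log|\mathcal S|)$.

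Known algorithms whose guarantee scales with a person's own days use more than such a black box. Acharya et al. [AAK+24] enumerate the groups. Deng, Hsu and Liu [DHL24] use an optimization oracle together with extra structure, such as knowing the contexts in advance. Recent oracle-based results of order $\sqrt T$ include [FP26] for multicalibration and [Oko26] for independent inputs.

Among lower bounds, Hazan and Koren [HK16] show that an optimization oracle alone does not give low external regret efficiently. In our setting low external regret is supplied for free, so a hard instance must come with a good online algorithm that reveals nothing useful. Collina et al. [CLNR26] prove a black-box lower bound for a different pair of problems, multicalibration and marginal calibration.

Section 2 defines the model and states the result, and Section 3 collects the tools we use. We build the instance in Section 4 and its black box in Section 5, and prove the lower bound in Section 6. Section 7 deduces that first-order guarantees cannot be turned into second-order ones in the same model.

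## 2 Our Model and Result

We write $\log$ for the logarithm to base 2. Two actions will suffice. Let $\mathcal F=\{f_1,f_2\}$, where $f_a$ maps both actions to $a$. Let $I_1,\dots,I_M:\mathbb N\to\{0,1\}$ be time selection functions, and let $\mathcal S=\{I_1,\dots,I_M\}\times\mathcal F$. We specify the functions only on $[T]=\{1,\dots,T\}$; their later values can be used to make them distinct.

At time $t$, the algorithm $H$ picks a probability vector $\boldsymbol p^t$ and then sees $\boldsymbol l^t\in[0,1]^2$. The quantities of [KP08] become

$$R_{H,I,f_a}=\sum_{t=1}^T I(t)(\boldsymbol p^t\cdot\boldsymbol l^t-l^t_a),\qquad R_{H,\mathcal S}=\max_{(I,f)\in\mathcal S}R_{H,I,f},\qquad L_{min}=\max_I\min_a\sum_{t=1}^T I(t)\,l^t_a.$$

An *item* is a pair $(s,\varphi)$ with a time $s\in[T]$ and a function $\varphi:\{0,1\}\times\mathcal F\to[0,1]$. It stands for the loss vector on $\mathcal S$ that charges $\varphi(I(s),f)$ to $(I,f)$. Items play the role of weighted labeled examples in oracle-efficient learning.

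A *box* is a map $B$ from finite lists of items to distributions on $\mathcal S$. It is *$C$-first-order* if every list $e_1,\dots,e_k$ satisfies

$$\sum_{j=1}^k B(e_1,\dots,e_{j-1})\cdot e_j\ \le\ L+C\left(\sqrt{L\log|\mathcal S|}+\log|\mathcal S|\right),$$

where $L$ is the least total loss of a pair on the list. Thus a box is deterministic, plays actual elements of $\mathcal S$, and commits before seeing any part of the next item. An *optimizer* maps each list to a pair of least total loss.

A *$Q$-reduction* is a randomized online algorithm that knows $T$ and $M$ and sees the vectors $\boldsymbol l^t$ as usual. It learns about the time selection functions through at most $Q$ operations in total. Before choosing $\boldsymbol p^t$, it may do the following.

- Evaluate $I_i(s)$ for an index $i\in[M]$ and a time $s\le t$.
- Call the box on a list of at most $Q$ items with times at most $t$. It receives the whole distribution, together with $I(1),\dots,I(t)$ for every $I$ in the support.
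- Call the optimizer on such a list.

Its other computation is unrestricted. Since the lists are arbitrary, the model allows parallel copies, restarts, repeated items and rewinding.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $Q\ge T\ge2$ and $M$ be integers with*

$$20\log^2(2T)\log Q\ \le\ \log M\ \le\ T.$$

*For every $Q$-reduction $H$ there are time selection functions, loss vectors, a $C$-first-order box and an optimizer, all fixed before play begins, such that*

- $L_{min}\le1$, *and*
- $\mathbb E[R_{H,\mathcal S}]\ge\frac1{10}\sqrt{T\log M}$.

The reduction of [KP08] matches this bound with $Q=T$. Their first-order algorithm, which reads all $MT$ values, has regret $O(\log M)$ on the same instances. For example, take $\log M=\lceil\log^4T\rceil$ and $T$ large. Then regret $O(\log^4T)$ is possible, but every reduction with $Q$ polynomial in $T$ and $\log|\mathcal S|$ has regret $\Omega(\sqrt T\log^2T)$.

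The theorem does not cover loss vectors that depend directly on the index $i$. It also leaves open the range of $Q$ between $M^{1/(20\log^2(2T))}$ and $MT$.

## 3 Previous Results

We first recall the reduction of [KP08], with its losses shifted into $[0,1]$ as in [GSvE14]. At time $t$, call the box on the items created so far. Let $w_a$ be the probability it gives to pairs $(I,f_a)$ with $I(t)=1$. Play $p^t_a=w_a/(w_1+w_2)$, or anything if $w_1=w_2=0$. Then create the item $(t,\varphi_t)$ with

$$\varphi_t(1,f_a)=l^t_a,\qquad \varphi_t(0,f_a)=\boldsymbol p^t\cdot\boldsymbol l^t.\tag{1}$$

The box loses exactly $\boldsymbol p^t\cdot\boldsymbol l^t$ on this item. Its regret to $(I,f)$ therefore equals $R_{H,I,f}$, which gives the matching upper bound.

We use three standard tools. The first is exponential weights [LW94]. Suppose a distribution has expected loss $\ell$ under losses $c_i\in[0,1]$, and we multiply its entries by $e^{-\theta c_i}$ and normalize. The normalizing sum is at most $1-(1-e^{-\theta})\ell$. Hence the natural logarithm of entry $i$ increases by at least

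$$\theta(\ell-c_i)-\theta^2\ell/2.\tag{2}$$

The second is online gradient descent [Zin03] on an interval. We need a form of its analysis that keeps the final iterate and has a first-order error term.

**Lemma 3** *Let $\theta>0$ and start from $v=0$. On receiving $(c_0,c_1)\in[0,1]^2$, pay $\ell=(1-v)c_0+vc_1$ and move $v$ to the point of $[0,1]$ nearest to $v+\theta(c_0-c_1)$. If $\bar v$ is the final value, then for $b\in\{0,1\}$,*

$$\theta\sum(\ell-c_b)\ \le\ b\bar v-\bar v^2/2+2\theta^2\sum\ell.$$

**Proof:** Consider a step from $v$ to $v'=v+\Delta$, and let $g=c_0-c_1$. Since $v'$ is the nearest point, $\theta g(b-v')\le\Delta(b-v')$. Therefore

$$\theta(\ell-c_b)=\theta g(b-v)\le\Delta(b-v')+\theta|\Delta|\le(bv'-v'^2/2)-(bv-v^2/2)+\theta|\Delta|.$$

It remains to show that $\sum|\Delta|\le2\theta\sum\ell$. We have $\theta\ell\ge(1-v)\Delta$ if $\Delta\ge0$, and $\theta\ell\ge v|\Delta|$ otherwise. In both cases,

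$$|\Delta|\le2\theta\ell+(2v-1)\Delta\le2\theta\ell+(v'^2-v')-(v^2-v).$$

Sum over the steps and use $\bar v^2\le\bar v$. ∎

The third is projection in relative entropy [Csi75], used for online learning in [HW01]. For $x\in(0,1)^d$ and $\xi\in\{0,1\}^d$, write $x[\xi]=\prod_sx_s^{\xi_s}(1-x_s)^{1-\xi_s}$.

**Lemma 4** *Suppose every coordinate takes both values on $E\subseteq\{0,1\}^d$. For each $x\in(0,1)^d$ there is $\tilde x\in\operatorname{conv}(E)\cap(0,1)^d$ such that $\tilde x[\xi]\ge x[\xi]$ for all $\xi\in E$.*

**Proof:** Let $\tilde x$ be the minimizer over $\operatorname{conv}(E)$ of

$$K(z)=\sum_s\left(z_s\ln\frac{z_s}{x_s}+(1-z_s)\ln\frac{1-z_s}{1-x_s}\right).$$

The average of $E$ lies in the open cube, and the derivative of $K$ toward it from a boundary point of the cube is $-\infty$. So $\tilde x$ lies in the open cube. Now

$$\ln(\tilde x[\xi]/x[\xi])=K(\tilde x)+\nabla K(\tilde x)\cdot(\xi-\tilde x).$$

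The first term is nonnegative, and by optimality so is the second for $\xi\in E$. ∎

## 4 A Hard Set of Time Selection Functions

**Idea:** Each day one action, chosen at random, is correct. For each action there is a hidden person who is awake on a random $\alpha\approx\sqrt{(\log M)/T}$ fraction of the days on which that action is correct. An algorithm that never finds these people gives one of them regret $\Omega(\alpha T)$.

The difficulty is that the box and the optimizer must return elements of $\mathcal S$ that do well on the past. In the spirit of [HK16], we could answer with decoys that copy a hidden person up to the present and then sleep forever. But this reveals her past, and feeding exactly her days to the box would force it to predict her future.

We therefore use decoys that are independent of her, and so numerous that one of them almost surely does as well as she does on a given list. The decoys for later days also predict the future, so they must be hidden in turn by still more decoys. Doing this day by day would multiply the size of $\mathcal S$ at each of $T$ steps. We assemble the decoys from dyadic blocks, so that only about $\log T$ layers are needed.

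**Parameters.** Put

$$n=\log M,\qquad h=\lfloor\log T\rfloor+1,\qquad Z=Q^{10},\qquad \alpha=\tfrac12\sqrt{n/T},\qquad \kappa=(h+1)\ln Z.$$

The hypothesis of Theorem 2 gives

$$Q\ge T\ge n\ge80,\qquad M\ge Z^{2h^2},\qquad 4h\kappa\le3n.\tag{3}$$

**Blocks.** We use the intervals of a binary indexed tree [Fen94]. The *level* $\nu(u)$ of $u\in[T]$ is the largest integer with $2^{\nu(u)}\mid u$, so $0\le\nu(u)<h$. Its *block* is

$$J_u=\{u-2^{\nu(u)}+1,\dots,u\}.$$

For $t\in[T+1]$, let $P(t)$ be the set of positive integers met when we start from $t-1$ and repeatedly delete the lowest nonzero binary digit. The blocks $J_u$ with $u\in P(t)$ have distinct levels and partition $[t-1]$.

Suppose $\tau\in J_u$, and let $c=u-2^{\nu(u)}$. Then $0\le\tau-1-c<2^{\nu(u)}$, so deleting digits from $\tau-1$ leads to $c$, as does deleting one digit from $u$. This has two consequences.

- **(B1)** The set $J_u\cap[\tau-1]$ is partitioned by blocks of $P(\tau)$ of level less than $\nu(u)$.
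- **(B2)** If $u\in P(t)$, the other members of $P(\tau)$ are exactly the members of $P(t)$ smaller than $u$.

**Rows.** Let $\mu_u$ be the distribution on $\{0,1\}^{J_u}$ with independent coordinates of mean $\alpha$. Put

$$m_u=Z^{h-\nu(u)},\qquad \epsilon_u=4T^2/m_u.$$

A *halfspace* is the set of points of the cube where an affine function is negative. Following [HW87], call a list of points a *net* if it meets every halfspace of $\mu_u$-measure greater than $\epsilon_u$. By Sauer's lemma there are at most $2^{(T+1)^2}$ halfspaces. So $m_u-1$ independent samples from $\mu_u$ fail to be a net with probability at most $2^{(T+1)^2}e^{-3T^2}\le1/2$.

Independently for each $u$, draw a list $D_u$ of $m_u$ *rows*. The first $m_u-1$ are samples from $\mu_u$ conditioned on being a net. The last is a further independent sample from $\mu_u$. For any fixed set $W$,

$$\Pr[D_u\text{ meets }W]\le2m_u\,\mu_u(W).\tag{4}$$

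Since $\epsilon_u<\alpha\le1/2$, every coordinate takes both values on $D_u$.

For $\tau\in J_u$, let $E_{u,\tau}\subseteq\{0,1\}^{J_u\cap[\tau-1]}$ be the product of the lists $D_w$ over the blocks $J_w$ in (B1).

**Claim 5** *For every outcome of the lists, every $\tau\in J_u$ and every affine function $\psi$ of the coordinates in $J_u\cap[\tau-1]$,*

$$\mu_u\Big\{\xi:\psi(\xi)<\min_{E_{u,\tau}}\psi\Big\}\le\frac{4hT^2}{Zm_u}.$$

**Proof:** The set is empty if there are no such coordinates. Otherwise write $\psi=\sum_w\psi_w$, with one affine function for each block in (B1). If $\xi$ is in the set, then $\psi_w(\xi)<\min_{D_w}\psi_w$ for some $w$. This condition defines a halfspace that $D_w$ misses, so it has measure at most $\epsilon_w$. There are at most $h$ blocks, and each has $m_w\ge Zm_u$. ∎

**The instance.** Draw $y_1,\dots,y_T$ independently and uniformly from $\{1,2\}$, and set $l^t_a=\mathbf 1[a\ne y_t]$.

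A *label* consists of an action $a$, a *generation* $t\in[T+1]$, a bit $b$, and a row number in $[m_u]$ for each $u\in P(t)$. If $\xi^u$ is the chosen row of $D_u$, the function of the label is

$$I(s)=\begin{cases}\xi^u_s\,\mathbf 1[y_s=a]&\text{if }s\in J_u\text{ with }u\in P(t),\\ b&\text{if }s=t,\\ 0&\text{if }s>t.\end{cases}$$

Let $G^a_t\subseteq\{0,1\}^T$ be the set of functions with action $a$ and generation $t$.

The number of labels is at most $4(T+1)Z^{h(h+1)/2}\le Z^{h^2}\le M/Z$. Assign them indices by an independent, uniformly random injection into $[M]$. Every remaining index gets the zero function, which is also the function of a label with generation 1 and bit 0.

For a label with action $a$ and generation $t$, the product $I(s)l^s_a$ can be nonzero only at $s=t$. Hence $L_{min}\le1$ for every outcome.

The optimizer breaks ties in favor of earlier generations, and then by a fixed order on labels and rules. Indices without labels come last.

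## 5 A First-Order Box for the Hard Set

**Lemma 6** *There is an absolute constant $C$ such that, for every outcome of Section 4, the box defined below is $C$-first-order.*

**Idea:** The box keeps a clock $\tau$ and plays only generations up to $\tau$. Until the clock has passed a block, the box competes with that block's rows without using them to predict. It only tests that it is doing well enough against them, and it advances the clock if a test fails. This makes the guarantee hold on every list. In Section 6 we show that a reduction can hardly ever push the clock past the present.

We describe how the box processes a list from its beginning. Initially $\tau=1$. A block $J_u$ is *closed* if $u<\tau$, and *open* if $\tau\in J_u$. Let $\Theta=\{1/4,1/5,\dots,1/Q\}$.

**Block learners.** There is a learner for each action $a$, rule $f$, rate $\theta\in\Theta$ and block $J_u$. It holds a prediction $z_s\in[0,1]$ for each $s\in J_u$. On an item $(s,\varphi)$ with $s\in J_u$, it pays $(1-z_s)c_0+z_sc_1$, where $c_i=\varphi(i,f)$. It ignores other items.

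Until its block closes, the learner stores vectors $v$ and $x$ indexed by $J_u$. Initially $v_s=0$ and $x_s=\alpha$. It predicts

$$z_s=\begin{cases}v_s&\text{if }s\ge\tau,\\ x_s\mathbf 1[y_s=a]&\text{if }s<\tau.\end{cases}$$

On an item with time $s\in J_u$, it updates as follows.

- If $s\ge\tau$, it updates $v_s$ as in Lemma 3.
- If $s<\tau$ and $y_s=a$, it updates the distribution $(1-x_s,x_s)$ by exponential weights with rate $\theta$.
- Otherwise it changes nothing.

When its block closes, the learner starts exponential weights afresh, with rate $\theta$ and uniform initial weights, on the $m_u$ vectors $(\xi_s\mathbf 1[y_s=a])_{s\in J_u}$ for $\xi\in D_u$. From then on it predicts their weighted average.

**The clock.** After the learners have updated on an item with time $s$, set $\tau\leftarrow\max(\tau,s)$. Then carry out a *round of tests*. Each learner with an open block $J_u$ computes $\tilde x$ by applying Lemma 4 with $E_{u,\tau}$ to the coordinates of $x$ below $\tau$, leaving the other coordinates alone. It tests whether every row $\xi\in D_u$ satisfies

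$$\tilde x[\xi]\ge x[\xi],\tag{5}$$

$$\tilde x[\xi]\le e^\kappa\mu_u(\xi),\tag{6}$$

$$\sum_{s\in J_u}(\xi_sv_s-v_s^2/2)\le2\alpha^2|J_u|+\kappa.\tag{7}$$

If all these learners pass, each replaces $x$ by $\tilde x$, and the item is finished. Otherwise the vectors $\tilde x$ are discarded, $\tau$ increases by one, and a new round of tests begins. This process ends because no block is open at $\tau=T+1$.

**Experts.** There is an expert for each tuple $(a,f,\theta,t,b)$ with $t\in[T+1]$ and $b\in\{0,1\}$. It forms a vector $z\in[0,1]^T$. On each $J_u$ with $u\in P(t)$, it copies the learner $(a,f,\theta,u)$. It sets $z_t=b$ if $t\le\min(\tau,T)$. All other coordinates are zero.

**Claim 7** *Initially and after each item, $z\in\operatorname{conv}(G^a_{\min(t,\tau)})$.*

**Proof:** Each $G^a_t$ is a product over its blocks and its bit, so we may check the factors separately. If $t\le\tau$, all blocks of $P(t)$ are closed and the claim is immediate.

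Otherwise exactly one $u\in P(t)$ has an open block. The earlier blocks of $P(t)$ are closed, and by (B2) they belong to $P(\tau)$. On $J_u\cap[\tau-1]$, the vector $x$ lies in $\operatorname{conv}(E_{u,\tau})$. The coordinate $z_\tau$ lies in $[0,1]$. Finally, no item with time above $\tau$ has arrived, so all later coordinates of $z$ are zero. ∎

The expert proposes a distribution with mean $z$ on the labels with action $a$ and generation $\min(t,\tau)$. To be definite, it takes the one of least Euclidean norm. Paired with $f$, this is a distribution on $\mathcal S$ whose loss on $(s,\varphi)$ is $(1-z_s)c_0+z_sc_1$.

On lists of length at most $Q$, the box combines these proposals using Lemma 1. On longer lists, it runs Lemma 1 directly on $\mathcal S$, ignoring the first $Q+1$ items.

**Proof of Lemma 6:** It suffices to treat the first $Q+1$ items, since Lemma 1 covers the rest and the two bounds add. Fix a pair $(I,f)$ with total loss $L\le Q+1$. We may assume that $I$ has a label, say with action $a$, generation $t$ and bit $b$.

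Fix $\theta\in\Theta$ and $u\in P(t)$, and let $\xi$ be the label's row in $D_u$. Let $A_u$ and $L_u$ be the losses of the learner $(a,f,\theta,u)$ and of $(I,f)$ on items with times in $J_u$.

First consider the items that arrive while $J_u$ is not closed. If the processing of some item closes the block, leave that item out. It contributes at most 1 to $A_u-L_u$. After the remaining items, the stored $x$ and $v$ satisfy the bounds (6) and (7), either because they passed the tests or because they still have their initial values. These items are of three kinds.

- *Items that update $v$.* Apply Lemma 3 to each coordinate, and use $I(s)\le\xi_s$ and (7). Then $\theta$ times the regret is at most $2\alpha^2|J_u|+\kappa$, plus $2\theta^2$ times the learner's loss on these items.
- *Items that update $x$.* Here $I(s)=\xi_s$. The quantity $\ln(x[\xi]/\mu_u(\xi))$ starts at 0 and ends at most $\kappa$. By (5), no projection decreases it. So by (2), $\theta$ times the regret is at most $\kappa$, plus $\theta^2/2$ times the learner's loss on these items.
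- *Items that change nothing.* Here $z_s=I(s)=0$, and there is no regret.

After the block closes, (2) gives the same bound as in the second case, because $\ln m_u\le\kappa$. Altogether,

$$\theta(A_u-L_u)\le2\alpha^2|J_u|+4\kappa+2\theta^2A_u.$$

Now let $A$ be the loss of the expert $(a,f,\theta,t,b)$. Items with times above $t$ cause no regret. At most one item with time $t$ arrives while $\tau<t$, and the others with time $t$ cause no regret. Summing over $u\in P(t)$ and using (3),

$$\theta(A-L)\le2\alpha^2T+4h\kappa+1+2\theta^2A\le4n+2\theta^2A.$$

Since $\theta\le1/4$, this gives $A-L\le8n/\theta+4\theta L$. The rate with $1/\theta=\max(4,\lceil\sqrt{L/n}\,\rceil)$ belongs to $\Theta$, and for this rate

$$A\le L+12\sqrt{Ln}+32n.$$

There are at most $8Q(T+1)\le M$ experts. By Lemma 1, the box loses at most $A+O(\sqrt{An}+n)\le L+O(\sqrt{Ln}+n)$. ∎

The box can also be regarded as an ordinary external regret algorithm that sees only loss vectors. If $\varphi$ ignores its first argument, read the item as having time 1. Any other item is determined by its loss vector, because $\mathcal S$ contains the zero function and distinguishes any two times. At the first loss vector that is not an item, switch to Lemma 1.

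## 6 A Lower Bound for Reductions

**Proof of Theorem 2:** Run $H$ on the random instance of Section 4 with the box of Section 5. Let $\mathcal K_t$ consist of

- the coins of $H$ and the values $y_1,\dots,y_{t-1}$,
- the lists $D_u$ with $u<t$, and
- the indices of the labels of generation at most $t$.

Then $y_t$ and the lists $D_u$ with $u\ge t$ are independent of each other and of $\mathcal K_t$.

Using the same randomness, define an *ideal game* in which the operations at time $t$ are answered as follows. An evaluation returns the true value if the index belongs to a label of generation at most $t$, and returns 0 otherwise. The optimizer considers only generations at most $t$. The box treats every test for a block $J_u$ with $u\ge t$ as passed.

In an ideal call at time $t$, the clock never exceeds $t$. Indeed, the items have times at most $t$, and a test can fail only when $\tau\le u<t$. So the computation uses only $y_s$ with $s<t$ and $D_u$ with $u<t$. By Claim 7, its output is supported on generations at most $t$, whose functions are determined by $\mathcal K_t$. By induction, all operations at time $t$ in the ideal game, their answers, and $\boldsymbol p^t$ are functions of $\mathcal K_t$.

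**Claim 8** *The real and ideal games differ with probability at most $1/T$.*

**Proof:** We bound the probability that some operation made in the ideal game would have a different real answer. For operations at time $t$, we condition on $\mathcal K_t$.

(Case 1: evaluations.) The answer can differ only if the index belongs to a label of a later generation. This has probability at most $1/Z$. The total over all evaluations is at most $Q/Z$.

(Case 2: calls to the box.) The answer can differ only if a skipped test would fail. Consider one learner in one round of tests, with an open block $J_u$ and $u\ge t$. Its vectors $v$, $x$ and $\tilde x$ are fixed by $\mathcal K_t$, while $D_u$ is independent of $\mathcal K_t$.

The function $\ln(\tilde x[\xi]/x[\xi])$ is affine in the coordinates of $\xi$ below $\tau$, and it is nonnegative on $E_{u,\tau}$. By Claim 5, the points violating (5) have $\mu_u$-measure at most $4hT^2/(Zm_u)$.

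The points violating (6) have measure at most $e^{-\kappa}$, since $\sum_\xi\tilde x[\xi]=1$.

For (7), we use $e^v-1\le2v$ on $[0,1]$ to get

$$\mathbb E_{\xi\sim\mu_u}\exp\Big(\sum_s(\xi_sv_s-v_s^2/2)\Big)\le\exp\Big(\sum_s(2\alpha v_s-v_s^2/2)\Big)\le\exp(2\alpha^2|J_u|).$$

By Markov's inequality, the points violating (7) also have measure at most $e^{-\kappa}$.

Since $e^{-\kappa}\le1/(Zm_u)$, inequality (4) shows that this learner fails with probability at most $(8hT^2+4)/Z\le9T^3/Z$. There are at most $Q$ calls, at most $Q+T\le2Q$ rounds of tests in each call, and at most $4QT$ learners. The total is at most $72Q^3T^4/Z$.

(Case 3: calls to the optimizer.) Fix an action $a$, a rule $f$ and a block $J_u$ containing $t$. Take a label with action $a$ that uses a row $\xi$ of $D_u$, and pair it with $f$. Its loss on the items with times in $J_u\cap[t-1]$ is $\psi(\xi)$, for an affine function $\psi$ fixed by $\mathcal K_t$. By Claim 5 and (4), with probability at least $1-8hT^2/Z$ no row of $D_u$ has $\psi(\xi)<\min_{E_{u,t}}\psi$.

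Suppose this holds for all of the at most $4T$ choices of $(a,f,u)$. Any label of generation above $t$ uses a block $J_u$ containing $t$. Keep its rows on earlier blocks, replace its part on $J_u\cap[t-1]$ by the best element of $E_{u,t}$, and take its value at time $t$ as the bit. By (B1) and (B2), this is a label of generation $t$, and its loss on the list is no larger. By the tie-breaking rule, the two answers agree. The total over all calls is at most $32QT^4/Z$.

The three totals add up to at most $105/Q^3\le1/T$. ∎

We return to the theorem. Let $\xi^*\in\{0,1\}^T$ be the concatenation of the last rows of the lists $D_u$ with $u\in P(T+1)$. For each action $a$, the function $I^*_a(t)=\xi^*_t\mathbf 1[y_t=a]$ belongs to $G^a_{T+1}$, and action $a$ has no loss when $I^*_a(t)=1$. Hence

$$R_{H,\mathcal S}\ \ge\ X:=\tfrac12\left(R_{H,I^*_1,f_1}+R_{H,I^*_2,f_2}\right)=\tfrac12\sum_{t=1}^T\xi^*_t\,\boldsymbol p^t\cdot\boldsymbol l^t.$$

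The bit $\xi^*_t$ has mean $\alpha$ and comes from a list $D_u$ with $u\ge t$. So in the ideal game, $\xi^*_t$, $y_t$ and $\boldsymbol p^t$ are independent, and $\mathbb E[X]=\alpha T/4$. Since $0\le X\le T/2$, Claim 8 gives, in the real game,

$$\mathbb E[R_{H,\mathcal S}]\ge\frac{\sqrt{Tn}}8-\frac12\ge\frac{\sqrt{Tn}}{10}.$$

Some fixed outcome of the instance therefore has expected regret at least this large over the coins of $H$. For that outcome, $L_{min}\le1$ and the box is $C$-first-order by Lemma 6. ∎

## 7 A Lower Bound for Second-Order Regret

The guarantee of [GSvE14] does survive the reduction (1). It follows that this guarantee cannot be built from a first-order box.

Consider an algorithm that at time $t$ chooses a distribution on $\{0,1\}\times\mathcal F$, receives an item $(t,\varphi_t)$, and pays the expectation $\ell_t$ of $\varphi_t$. Any distribution on $\mathcal S$ induces such a choice. Say that the algorithm is *second-order with parameter $\Lambda$* if, against every adversary, with probability one every pair $(I,f)$ satisfies

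$$\sum_tr_t\le\sqrt{\Lambda\sum_tr_t^2}+\Lambda,\qquad\text{where }r_t=\ell_t-\varphi_t(I(t),f).$$

The Adapt-ML-Prod algorithm of [GSvE14], which keeps a weight for every pair, achieves $\Lambda=O(\log|\mathcal S|)$ whenever $|\mathcal S|\ge T$.

**Theorem 9** *Let $C$, $T$, $Q$ and $M$ be as in Theorem 2. Suppose an algorithm has the same access to $\mathcal S$ as a $Q$-reduction, and is second-order with parameter $\Lambda$ for all time selection functions, $C$-first-order boxes and optimizers. Then $\Lambda=\Omega(\sqrt{T\log M})$.*

**Proof:** Use the algorithm in place of the box in the reduction of Section 3, with $w_a$ the probability of $(1,f_a)$. The result is a $Q$-reduction $H$. For the pair $(I,f_a)$ we have $r_t=I(t)(\boldsymbol p^t\cdot\boldsymbol l^t-l^t_a)$, so

$$r_t^2\le|r_t|\le r_t+2I(t)l^t_a.$$

Run $H$ on the instance given by Theorem 2. For each $I$, the regret is largest for the action $a$ that minimizes $\sum_tI(t)l^t_a$, and this minimum is at most 1. Thus $R=R_{H,\mathcal S}$ satisfies

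$$R\le\sqrt{\Lambda(R+2)}+\Lambda\le\frac{R+2}2+\frac{3\Lambda}2.$$

Hence $R\le3\Lambda+2$, and Theorem 2 gives $3\Lambda+2\ge\frac1{10}\sqrt{T\log M}$. ∎
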